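\documentclass[11pt]{article}

\usepackage{mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\allowdisplaybreaks[4]

\begin{document}

\title{On the perturbation of regularized orthogonal projections\\ and the multiplicative distance between matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tikhonov regularization is governed by the $L^{2}$-orthogonal projection $P_{A_{\lambda}}$ onto the column space of $A_{\lambda}=\binom{A}{\lambda I}$. For any two matrices of the same size, we prove that $\sup_{\lambda>0}\|P_{B_{\lambda}}-P_{A_{\lambda}}\|_{2}$ equals their multiplicative distance, that is, the least value of $\max\{\|X\|_{2},\|Y\|_{2}\}$ subject to $(I+X)A=B(I+Y)$. We bound this distance by $(\|B-A\|_{2}\|B^{\dagger}-A^{\dagger}\|_{2})^{1/2}$, and also by the largest relative error, in the Frobenius norm, of the compound matrices. Both bounds have the sharp constant one and contain no condition number. We also obtain a converse to relative perturbation theory. If no singular value grows by more than a factor $K$ along a holomorphic family $A(z)$, $|z|<1$, then the multiplicative distance from $A(0)$ to $A(z)$ is at most $K^{r}|z|$, where $r=\rank(A(0))$. Finally, for a real row diagonally dominant matrix of order $n$, relative errors $\varepsilon<1$ in the off-diagonal entries and the diagonally dominant parts give a distance of at most $2n^{3/2}\varepsilon$, and the exponent $3/2$ is optimal.
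\end{abstract}

\section{Introduction}

The $L^{2}$-orthogonal projection onto the column space of a matrix determines the residual of a least squares problem, and its sensitivity to errors in the data is a classical subject (see, e.g.,~\cite{StewartSun}). The standard bounds deteriorate as the matrix becomes ill-conditioned, although the projection itself often remains stable. This paper characterizes the perturbations under which the projection is stable uniformly in the parameter of Tikhonov regularization.

We write $\mathbb{C}^{m\times n}_{r}$ for the matrices of rank $r$ in $\mathbb{C}^{m\times n}$. A matrix $M$ has conjugate transpose $M^{\ast}$, Moore--Penrose inverse $M^{\dagger}$, column space $\mathcal{R}(M)$, and singular values $\sigma_{1}(M)\geq\sigma_{2}(M)\geq\cdots$, continued by zeros. We put $P_{M}=MM^{\dagger}$. The spectral and Frobenius norms are $\|\cdot\|_{2}$ and $\|\cdot\|_{F}$. A unitarily invariant norm $\|\cdot\|_{\mathscr{U}}$ is regarded as a function of the singular values, so that it applies to matrices of different sizes.

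Let $A\in\mathbb{C}^{m\times n}_{r}$, $B\in\mathbb{C}^{m\times n}_{s}$, $E=B-A$, and $\widetilde{E}=B^{\dagger}-A^{\dagger}$. For $s=r$, Sun~\cite{Sun} proved that
\begin{equation}\label{Sun}
\|P_{B}-P_{A}\|_{2}\leq\min\big\{\|A^{\dagger}\|_{2},\|B^{\dagger}\|_{2}\big\}\|E\|_{2},
\end{equation}
and Chen et al.~\cite{Chen} sharpened this to
\begin{equation}\label{Chen}
\|P_{B}-P_{A}\|_{2}\leq\min\big\{\|EA^{\dagger}\|_{2},\|EB^{\dagger}\|_{2}\big\}.
\end{equation}
Further refinements are due to Li et al.~\cite{Li2018}. Xu~\cite{Xu} derived upper and lower bounds in which $E$ and $\widetilde{E}$ appear side by side. One of them, valid for all $r$ and $s$, reads
\begin{equation}\label{Xu}
\|P_{B}-P_{A}\|_{F}^{2}\leq\beta(A,B)+\beta(B,A),
\end{equation}
where
\begin{displaymath}
\beta(A,B):=\min\big\{\|A^{\dagger}\|_{2}^{2}\|(I-P_{B})E\|_{F}^{2},\ \|A\|_{2}^{2}\|\widetilde{E}(I-P_{B})\|_{F}^{2}\big\}.
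\end{displaymath}

These three estimates can be arbitrarily pessimistic for one and the same pair. Take
\begin{equation}\label{Ex0}
A=\begin{pmatrix}
t&0&0\\ 0&t^{-1}&0\\ 0&0&1\\ 0&0&0
\end{pmatrix},\quad
B=\begin{pmatrix}
t&\varepsilon&0\\ 0&t^{-1}&0\\ 0&0&1\\ 0&0&\varepsilon
\end{pmatrix},
\end{equation}
with $t\geq1$ and $0<\varepsilon<1$. The bounds~\eqref{Sun}--\eqref{Xu} tend to infinity with $t$, whereas $\|P_{B}-P_{A}\|_{2}<\varepsilon$. Here $\|E\|_{2}=\|\widetilde{E}\|_{2}=\varepsilon$, which suggests that the two errors used in~\cite{Xu} may suffice without any further factor.

Bounds free of condition numbers are the subject of relative perturbation theory. If $B=D_{1}AD_{2}$ with $D_{1}$ and $D_{2}$ close to the identity, then all singular values have small relative errors, and the singular subspaces move in inverse proportion to relative gaps~\cite{EI,RCLi1,RCLi2}. There are related results for least squares problems~\cite{CDM}. In this theory the factors $D_{1}$ and $D_{2}$ are a hypothesis. They are usually constructed for one class of matrices at a time, from a rank-revealing factorization~\cite{Demmel,DDY}. Two questions arise. How close to the identity can the factors be for a given pair $A,B$? And can singular values be accurately determined for some other reason?

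To answer them, we define the \emph{multiplicative distance}
\begin{equation}\label{mu}
\mu(A,B):=\min\big\{\max\{\|X\|_{2},\|Y\|_{2}\}:\ (I+X)A=B(I+Y)\big\}.
\end{equation}
The choice $X=-I$, $Y=-I$ shows that $\mu(A,B)\leq1$. If $\mu(A,B)<1$, then $B=(I+X)A(I+Y)^{-1}$ for a minimizing pair. Our central result is that, for all $A,B\in\mathbb{C}^{m\times n}$,
\begin{equation}\label{intro-main}
\mu(A,B)=\sup_{\lambda>0}\|P_{B_{\lambda}}-P_{A_{\lambda}}\|_{2},\quad\text{where}\quad A_{\lambda}:=\begin{pmatrix}A\\ \lambda I_{n}\end{pmatrix}.
\end{equation}
The matrix $A_{\lambda}$ is the coefficient matrix of the problem $\min_{x}\|Ax-b\|_{2}^{2}+\lambda^{2}\|x\|_{2}^{2}$. Thus the regularized projections are uniformly stable precisely when the perturbation is multiplicative with small factors. We also prove the following.
\begin{itemize}
\item[(i)] For arbitrary ranks, $\mu(A,B)^{2}\leq\|E\|_{2}\|\widetilde{E}\|_{2}$, and the constant one is sharp (Theorem~\ref{thm:EE}). The same bound then holds for $\|P_{B}-P_{A}\|_{2}^{2}$ and $\|P_{B^{\ast}}-P_{A^{\ast}}\|_{2}^{2}$.
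\item[(ii)] If every minor has relative error at most $\eta$, then $\mu(A,B)\leq\eta$. It is enough that each compound matrix has relative error at most $\eta$ in the Frobenius norm (Theorem~\ref{thm:minors}).
\item[(iii)] Let $A(z)$ be holomorphic for $|z|<1/(rL)$, where $r=\rank(A(0))\geq1$ and $L>0$. If no singular value increases there by a relative amount greater than $L|z|$, then $\mu(A(0),A(z))\leq\mathrm{e}\,rL|z|$ (Corollary~\ref{cor:converse}). For such families, accurate singular values force a multiplicative representation, and hence relative-gap bounds for singular subspaces.
\item[(iv)] For real row diagonally dominant matrices of order $n$, relative errors $\varepsilon<1$ in the parameters used in~\cite{DDY} give $\mu(A,B)\leq2n^{3/2}\varepsilon$, with the optimal power of $n$ (Theorem~\ref{thm:dd}).
\end{itemize}

The closest earlier result to~\eqref{intro-main} that we know is a decomposition theorem for bilinear forms, which comes from work on Grothendieck's inequality (see~\cite{ElMursi,HM}). As Remark~\ref{rem:forms} explains, it provides a second route to~\eqref{intro-main}. We prove a more general identity, in which $\lambda$ ranges over any interval, and this version remains informative when the rank changes. The importance of minors for relative accuracy was established by Demmel et al.~\cite{Demmel}. Their argument passes through Gaussian elimination with complete pivoting, and the resulting bounds contain the condition numbers of the triangular factors. These factors are absent from~(ii).

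Section~\ref{sec:pre} collects some block identities and two lemmas. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:numer} gives three examples, which compare the new bounds with~\eqref{Sun}--\eqref{Xu} and settle the remaining claims of sharpness.

\section{Preliminaries}
\label{sec:pre}

This section records the form of $E$ and $\widetilde{E}$ in singular bases, an estimate for projections in terms of minors, and a selection lemma.

Let $A\in\mathbb{C}^{m\times n}_{r}$ and $B\in\mathbb{C}^{m\times n}_{s}$ have the singular value decompositions
\begin{equation}\label{SVD}
A=U_{1}\Sigma V_{1}^{\ast},\qquad B=\widetilde{U}_{1}\widetilde{\Sigma}\widetilde{V}_{1}^{\ast}.
\end{equation}
Here $\Sigma=\diag(\sigma_{1},\ldots,\sigma_{r})$ and $\widetilde{\Sigma}=\diag(\widetilde{\sigma}_{1},\ldots,\widetilde{\sigma}_{s})$, with $\sigma_{i}=\sigma_{i}(A)$ and $\widetilde{\sigma}_{i}=\sigma_{i}(B)$. The matrices $U=(U_{1},U_{2})$, $V=(V_{1},V_{2})$, $\widetilde{U}=(\widetilde{U}_{1},\widetilde{U}_{2})$, and $\widetilde{V}=(\widetilde{V}_{1},\widetilde{V}_{2})$ are unitary, and empty blocks are allowed. Then
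\begin{equation}\label{Pdiff}
\widetilde{U}^{\ast}(P_{B}-P_{A})U=\begin{pmatrix}0&\widetilde{U}_{1}^{\ast}U_{2}\\ -\widetilde{U}_{2}^{\ast}U_{1}&0\end{pmatrix},
\end{equation}
so that
\begin{equation}\label{gap}
\|P_{B}-P_{A}\|_{2}=\max\big\{\|(I-P_{B})P_{A}\|_{2},\|(I-P_{A})P_{B}\|_{2}\big\}.
\end{equation}
If $s=r$, both terms in~\eqref{gap} equal the sine of the largest canonical angle between $\mathcal{R}(A)$ and $\mathcal{R}(B)$ (see~\cite{StewartSun}).

Put $T=\widetilde{U}_{1}^{\ast}EV_{1}$, $S_{U}=\widetilde{U}_{2}^{\ast}U_{1}$, and $S_{V}=\widetilde{V}_{1}^{\ast}V_{2}$. As in~\cite{Xu}, substituting~\eqref{SVD} gives
\begin{subequations}\label{blocks}
\begin{align}
\widetilde{U}^{\ast}EV&=\begin{pmatrix}T&\widetilde{\Sigma}S_{V}\\ -S_{U}\Sigma&0\end{pmatrix},\label{blockE}\\
\widetilde{U}^{\ast}\widetilde{E}^{\ast}V&=\begin{pmatrix}\widetilde{U}_{1}^{\ast}\widetilde{E}^{\ast}V_{1}&\widetilde{\Sigma}^{-1}S_{V}\\ -S_{U}\Sigma^{-1}&0\end{pmatrix},\label{blockEt}\\
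\widetilde{V}_{1}^{\ast}\widetilde{E}U_{1}&=-\widetilde{\Sigma}^{-1}T\Sigma^{-1}.\label{blockT}
\end{align}
\end{subequations}
The constraint in~\eqref{mu} is equivalent to $E=XA-BY$. By~\eqref{blockE}, every splitting $T=X_{1}\Sigma+\widetilde{\Sigma}Y_{1}$ therefore yields a solution
\begin{equation}\label{XY}
X=\widetilde{U}\begin{pmatrix}X_{1}\\ -S_{U}\end{pmatrix}U_{1}^{\ast},\qquad Y=-\widetilde{V}_{1}\,(Y_{1},\,S_{V})\,V^{\ast}.
\end{equation}

For $M\in\mathbb{C}^{q\times n}_{n}$, let $\omega(M)$ be the vector of all $n\times n$ minors of $M$, listed in a fixed order. The first lemma is a standard property of these Pl\"ucker coordinates.

\begin{lemma}\label{lem:plucker}
Let $M,N\in\mathbb{C}^{q\times n}_{n}$. Then $\|\omega(M)\|_{2}^{2}=\det(M^{\ast}M)$ and
\begin{displaymath}
\|P_{N}-P_{M}\|_{2}\leq\frac{\|\omega(N)-\omega(M)\|_{2}}{\|\omega(M)\|_{2}}.
\end{displaymath}
\end{lemma}

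\begin{proof}
The Cauchy--Binet formula gives $\omega(N)^{\ast}\omega(M)=\det(N^{\ast}M)$, which includes the first assertion. Let $\theta_{1}\geq\cdots\geq\theta_{n}$ be the canonical angles between the two column spaces. Passing to orthonormal bases, we find
\begin{displaymath}
\frac{|\omega(N)^{\ast}\omega(M)|}{\|\omega(N)\|_{2}\|\omega(M)\|_{2}}=\prod_{i=1}^{n}\cos\theta_{i}\leq\cos\theta_{1}.
\end{displaymath}
Hence the distance from $\omega(M)$ to the line spanned by $\omega(N)$ is at least $\|\omega(M)\|_{2}\sin\theta_{1}$.
\end{proof}

The next lemma says that a segment of quadratic constraints which can be met separately for each vector and each parameter can be met by a single linear map. We write $\preceq$ for the L\"owner order.

\begin{lemma}\label{lem:select}
Let $G_{0},G_{1}\in\mathbb{C}^{q\times q}$ be positive definite, let $H_{0},H_{1}\in\mathbb{C}^{d\times d}$ be Hermitian, and put
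\begin{displaymath}
G_{t}=(1-t)G_{0}+tG_{1},\qquad H_{t}=(1-t)H_{0}+tH_{1}.
\end{displaymath}
Let $L\in\mathbb{C}^{q\times d}$, and let $\mathcal{T}$ be a subspace of $\mathbb{C}^{q}$. Suppose that for every $t\in[0,1]$ and $x\in\mathbb{C}^{d}$ there is $y\in Lx+\mathcal{T}$ with $y^{\ast}G_{t}y\leq x^{\ast}H_{t}x$. Then there is $Z\in\mathbb{C}^{q\times d}$ such that
\begin{displaymath}
\mathcal{R}(Z-L)\subseteq\mathcal{T}\quad\text{and}\quad Z^{\ast}G_{t}Z\preceq H_{t}\quad\forall\,t\in[0,1].
\end{displaymath}
\end{lemma}

\begin{proof}
Call $Z$ admissible if $\mathcal{R}(Z-L)\subseteq\mathcal{T}$. Let $\mathscr{C}$ be the set of pairs $(R_{0},R_{1})$ of Hermitian matrices such that, for some admissible $Z$,
\begin{displaymath}
Z^{\ast}G_{i}Z-H_{i}\preceq R_{i}\qquad(i=0,1).
\end{displaymath}
It suffices to show that $(0,0)\in\mathscr{C}$. The admissible matrices form an affine space, and $Z\mapsto Z^{\ast}G_{i}Z$ is convex in the L\"owner order, so $\mathscr{C}$ is convex. It is closed, because $G_{0}$ is positive definite and so a bound on $R_{0}$ gives a bound on $Z$.

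Suppose that $(0,0)\notin\mathscr{C}$. By separation, there are Hermitian matrices $\Omega_{0},\Omega_{1}$ with
\begin{equation}\label{sep}
\tr(\Omega_{0}R_{0})+\tr(\Omega_{1}R_{1})>0\qquad\forall\,(R_{0},R_{1})\in\mathscr{C}.
\end{equation}
Both are positive semidefinite, since any positive semidefinite matrix may be added to $R_{0}$ or $R_{1}$. Write $\Omega_{0}+\Omega_{1}=\Gamma\Gamma^{\ast}$, where $\Gamma$ has full column rank. Then $\Omega_{1}=\Gamma\Theta\Gamma^{\ast}$ for some $0\preceq\Theta\preceq I$. Multiplying $\Gamma$ on the right by a unitary matrix, we may assume that $\Theta=\diag(t_{k})$. The columns $x_{k}$ of $\Gamma$ are linearly independent, and
\begin{displaymath}
\Omega_{0}=\sum_{k}(1-t_{k})x_{k}x_{k}^{\ast},\qquad\Omega_{1}=\sum_{k}t_{k}x_{k}x_{k}^{\ast}.
\end{displaymath}
Let $y_{k}$ be the vector supplied by the hypothesis for $t_{k}$ and $x_{k}$. By linear independence, there is an admissible $Z$ with $Zx_{k}=y_{k}$ for all $k$. For $R_{i}=Z^{\ast}G_{i}Z-H_{i}$, the left-hand side of~\eqref{sep} equals
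\begin{displaymath}
\sum_{k}\big(y_{k}^{\ast}G_{t_{k}}y_{k}-x_{k}^{\ast}H_{t_{k}}x_{k}\big)\leq0,
\end{displaymath}
which is a contradiction.
\end{proof}

\section{Main results}
\label{sec:main}

We begin with the identity~\eqref{intro-main} and its consequences. We then estimate $\mu(A,B)$ in terms of $E$ and $\widetilde{E}$, of minors, and of singular values. The last subsection treats diagonally dominant matrices.

\subsection{Exact formulas}

The first theorem concerns matrices whose rows carry two different weights. It shows that one correction of the column space attains the optimal worst-case size over a whole interval of weights.

\begin{theorem}\label{thm:minimax}
Let $M$ and $N$ have $m+n$ rows, let $W_{\lambda}=\diag(I_{m},\lambda I_{n})$, and let $\mathcal{J}\subseteq(0,\infty)$ be a nonempty interval. Then
\begin{equation}\label{minimax}
\sup_{\lambda\in\mathcal{J}}\|(I-P_{W_{\lambda}N})P_{W_{\lambda}M}\|_{2}=\min_{D}\,\sup_{\lambda\in\mathcal{J}}\|W_{\lambda}DW_{\lambda}^{-1}\|_{2},
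\end{equation}
where $D$ ranges over the square matrices with $(I+D)\mathcal{R}(M)\subseteq\mathcal{R}(N)$.
\end{theorem}

\begin{proof}
We may assume that $M\neq0$. The left-hand side of~\eqref{minimax} is the least number $\gamma$ for which
\begin{equation}\label{pointwise}
\min_{v\in\mathcal{R}(N)}\|W_{\lambda}(v-u)\|_{2}\leq\gamma\|W_{\lambda}u\|_{2}\qquad\forall\,u\in\mathcal{R}(M),\ \lambda\in\mathcal{J}.
\end{equation}
Taking $v=u+Du$, we see that no feasible $D$ gives a value below $\gamma$. We now construct one that attains $\gamma$. Let the columns of $Q$ be a basis of $\mathcal{R}(M)$, and suppose first that $\mathcal{J}=[a,b]$.

Apply Lemma~\ref{lem:select} with
\begin{displaymath}
G_{0}=W_{a}^{2},\quad G_{1}=W_{b}^{2},\quad H_{i}=\gamma^{2}Q^{\ast}G_{i}Q,\quad L=-Q,\quad\mathcal{T}=\mathcal{R}(N).
\end{displaymath}
The matrices $G_{t}$ are exactly the matrices $W_{\lambda}^{2}$ with $\lambda\in\mathcal{J}$, so the hypothesis is~\eqref{pointwise}. We obtain $Z$ such that
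\begin{equation}\label{step1}
\mathcal{R}(Q+Z)\subseteq\mathcal{R}(N)\quad\text{and}\quad\|W_{\lambda}Zx\|_{2}\leq\gamma\|W_{\lambda}Qx\|_{2}\quad\forall\,x,\ \forall\,\lambda\in\mathcal{J}.
\end{equation}

It remains to extend the map $Qx\mapsto Zx$ to the whole space. For fixed $\lambda\in\mathcal{J}$, the matrix $D_{\lambda}=Z(W_{\lambda}Q)^{\dagger}W_{\lambda}$ satisfies $D_{\lambda}Q=Z$, and~\eqref{step1} gives $\|W_{\lambda}D_{\lambda}W_{\lambda}^{-1}\|_{2}\leq\gamma$. Hence, for every $x\in\mathbb{C}^{m+n}$,
\begin{displaymath}
D_{\lambda}^{\ast}x\in D_{a}^{\ast}x+\mathcal{R}(Q)^{\perp}\quad\text{and}\quad\|W_{\lambda}^{-1}D_{\lambda}^{\ast}x\|_{2}\leq\gamma\|W_{\lambda}^{-1}x\|_{2}.
\end{displaymath}
The matrices $W_{\lambda}^{-2}$ with $\lambda\in\mathcal{J}$ also form a segment. We can therefore apply Lemma~\ref{lem:select} again, with
\begin{displaymath}
G_{0}=W_{a}^{-2},\quad G_{1}=W_{b}^{-2},\quad H_{i}=\gamma^{2}G_{i},\quad L=D_{a}^{\ast},\quad\mathcal{T}=\mathcal{R}(Q)^{\perp}.
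\end{displaymath}
Denote the resulting matrix by $D^{\ast}$. Then $DQ=D_{a}Q=Z$, so $D$ is feasible by~\eqref{step1}. Moreover, $DW_{\lambda}^{-2}D^{\ast}\preceq\gamma^{2}W_{\lambda}^{-2}$, that is, $\|W_{\lambda}DW_{\lambda}^{-1}\|_{2}\leq\gamma$ for all $\lambda\in\mathcal{J}$.

A general interval is an increasing union of compact intervals. The corresponding matrices $D$ form a bounded sequence, and any limit point has the required properties.
\end{proof}

Specializing to the augmented matrices $A_{\lambda}$ and $B_{\lambda}$ gives our central result.

\begin{theorem}\label{thm:main}
Let $A,B\in\mathbb{C}^{m\times n}$. Then
\begin{equation}\label{main1}
\sup_{\lambda>0}\|P_{B_{\lambda}}-P_{A_{\lambda}}\|_{2}=\mu(A,B).
\end{equation}
Moreover, for every $\tau>0$,
\begin{equation}\label{main2}
\sup_{\lambda\geq\tau}\|P_{B_{\lambda}}-P_{A_{\lambda}}\|_{2}=\min\bigg\{\bigg\|\begin{pmatrix}X&\tau^{-1}\Delta\\ 0&Y\end{pmatrix}\bigg\|_{2}:\ (I+X)A+\Delta=B(I+Y)\bigg\}.
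\end{equation}
\end{theorem}

\begin{proof}
Take $M=\binom{A}{I}$ and $N=\binom{B}{I}$ in Theorem~\ref{thm:minimax}. Both $W_{\lambda}M=A_{\lambda}$ and $W_{\lambda}N=B_{\lambda}$ have rank $n$, so the norm on the left of~\eqref{minimax} is $\|P_{B_{\lambda}}-P_{A_{\lambda}}\|_{2}$. Write
\begin{displaymath}
D=\begin{pmatrix}X&\Delta\\ \Gamma&Y\end{pmatrix},\qquad W_{\lambda}DW_{\lambda}^{-1}=\begin{pmatrix}X&\lambda^{-1}\Delta\\ \lambda\Gamma&Y\end{pmatrix}.
\end{displaymath}
The matrix $D$ is feasible if and only if $(I+X)A+\Delta=B(I+Y+\Gamma A)$.

For $\mathcal{J}=(0,\infty)$, the supremum on the right of~\eqref{minimax} is finite only if $\Delta=0$ and $\Gamma=0$. This proves~\eqref{main1}. For $\mathcal{J}=[\tau,\infty)$, it is finite only if $\Gamma=0$. In that case $W_{\lambda}DW_{\lambda}^{-1}$ is a convex combination of $W_{\tau}DW_{\tau}^{-1}$ and its block diagonal part. The supremum is thus attained at $\lambda=\tau$, which proves~\eqref{main2}.
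\end{proof}

When the ranks differ, $\mu(A,B)=1$, but the quantity in~\eqref{main2} can still be small. That identity says that stability for all $\lambda\geq\tau$ is equivalent to a small multiplicative perturbation together with an additive one that is small relative to $\tau$. For real $A$ and $B$, the minimizers can be chosen real, by taking real parts.

\begin{remark}\label{rem:forms}\rm
The columns of $\binom{\lambda I}{-B^{\ast}}$ span $\mathcal{R}(B_{\lambda})^{\perp}$. Orthonormalizing them and the columns of $A_{\lambda}$, we get
\begin{displaymath}
\|P_{B_{\lambda}}-P_{A_{\lambda}}\|_{2}=\lambda\big\|(BB^{\ast}+\lambda^{2}I)^{-1/2}E(A^{\ast}A+\lambda^{2}I)^{-1/2}\big\|_{2}.
\end{displaymath}
Testing this on vectors and optimizing over $\lambda$ shows that the supremum in~\eqref{main1} is the least $\gamma\geq0$ such that
\begin{displaymath}
|y^{\ast}Ex|\leq\gamma\big(\|Ax\|_{2}\|y\|_{2}+\|x\|_{2}\|B^{\ast}y\|_{2}\big)\qquad\forall\,x,y.
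\end{displaymath}
It is known that a bilinear form bounded by a sum of two products of Hilbert seminorms is a sum of two forms, each bounded by one of the products (see~\cite{ElMursi,HM}). This gives another proof of~\eqref{main1}. ElMursi~\cite{ElMursi} showed that the decomposition can fail for more than two products.
\end{remark}

The first corollary contains properties of $\mu$ that are not apparent from~\eqref{mu}. It also gives an exact criterion for the form of perturbation used in~\cite{EI}.

\begin{corollary}\label{cor:metric}
{\rm (i)} The function $\mu$ is a metric on $\mathbb{C}^{m\times n}$, and $\mu(A^{\ast},B^{\ast})=\mu(A,B)$.

{\rm (ii)} Let $0\leq\varepsilon<1$. There are $X,Z$ with $B=(I+X)A(I+Z)$ and $\|X\|_{2},\|Z\|_{2}\leq\varepsilon$ if and only if $\mu\big(A,(1-\varepsilon^{2})^{-1}B\big)\leq\varepsilon$.
\end{corollary}

\begin{proof}
Symmetry and the triangle inequality follow from~\eqref{main1}, and $\mu(A,B)=0$ means $A=B$. Taking conjugate transposes in~\eqref{mu} gives $\mu(A^{\ast},B^{\ast})=\mu(B,A)$. This proves (i).

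For (ii), let $Y$ and $Z$ be related by $(I+Y)(I+Z)=(1-\varepsilon^{2})I$. If $x=(I+Z)u$, then $Yx=-\varepsilon^{2}u-Zu$, and
\begin{displaymath}
\varepsilon^{2}\|x\|_{2}^{2}-\|Yx\|_{2}^{2}=(1-\varepsilon^{2})\big(\varepsilon^{2}\|u\|_{2}^{2}-\|Zu\|_{2}^{2}\big).
\end{displaymath}
Hence $Z\mapsto Y$ is a bijection of the ball of radius $\varepsilon$ onto itself. It turns $B=(I+X)A(I+Z)$ into $(I+X)A=(1-\varepsilon^{2})^{-1}B(I+Y)$.
\end{proof}

Every upper bound for $\mu$ can be inserted into the following estimates. They are of the type found in~\cite{EI,RCLi1,RCLi2}, and we include the proof in our normalization.

\begin{corollary}\label{cor:relative}
Let $A,B\in\mathbb{C}^{m\times n}$ and $\mu=\mu(A,B)$. Then
\begin{align}
&\max\big\{\|P_{B}-P_{A}\|_{2},\|P_{B^{\ast}}-P_{A^{\ast}}\|_{2}\big\}\leq\mu,\label{rel1}\\
&|\widetilde{\sigma}_{i}-\sigma_{i}|\leq\mu\,(\widetilde{\sigma}_{i}+\sigma_{i})\qquad\forall\,i.\label{rel2}
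\end{align}
If $\sigma_{k}>\widetilde{\sigma}_{k+1}$, let $\theta$ be the largest canonical angle between the spans of the first $k$ columns of $U$ and $\widetilde{U}$, and define $\phi$ likewise from $V$ and $\widetilde{V}$. Then
\begin{equation}\label{rel3}
\max\{\sin\theta,\sin\phi\}\leq\mu\,\frac{\sigma_{k}+\widetilde{\sigma}_{k+1}}{\sigma_{k}-\widetilde{\sigma}_{k+1}}.
\end{equation}
\end{corollary}

\begin{proof}
Let $X,Y$ attain the minimum in~\eqref{mu}. Then $(I-P_{B})P_{A}=-(I-P_{B})XP_{A}$ and $(1-\mu)\widetilde{\sigma}_{i}\leq(1+\mu)\sigma_{i}$. Together with~\eqref{gap} and Corollary~\ref{cor:metric}(i), these relations give~\eqref{rel1} and~\eqref{rel2}.

Let $\hat{U},\hat{V}$ consist of the first $k$ columns of $U,V$, and let $\check{U},\check{V}$ consist of all but the first $k$ columns of $\widetilde{U},\widetilde{V}$. We have $A\hat{V}=\hat{U}\hat{\Sigma}$ and $\check{U}^{\ast}B=\check{\Sigma}\check{V}^{\ast}$, with $\|\hat{\Sigma}^{-1}\|_{2}=\sigma_{k}^{-1}$ and $\|\check{\Sigma}\|_{2}=\widetilde{\sigma}_{k+1}$. Thus
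\begin{displaymath}
\check{U}^{\ast}(I+X)\hat{U}=\check{\Sigma}\,\check{V}^{\ast}(I+Y)\hat{V}\,\hat{\Sigma}^{-1}.
\end{displaymath}
With $q=\widetilde{\sigma}_{k+1}/\sigma_{k}$, this yields $\sin\theta\leq\mu+q(\sin\phi+\mu)$. The same argument for $A^{\ast},B^{\ast}$ yields $\sin\phi\leq\mu+q(\sin\theta+\mu)$, and~\eqref{rel3} follows.
\end{proof}

\subsection{Bounds in terms of $E$ and $\widetilde{E}$}

We next show that an additive perturbation is multiplicative as soon as the product $\|E\|_{2}\|\widetilde{E}\|_{2}$ is less than one.

\begin{theorem}\label{thm:EE}
Let $A\in\mathbb{C}^{m\times n}_{r}$, $B\in\mathbb{C}^{m\times n}_{s}$, $E=B-A$, and $\widetilde{E}=B^{\dagger}-A^{\dagger}$. Then
\begin{equation}\label{EE}
\mu(A,B)\leq\sqrt{\|E\|_{2}\|\widetilde{E}\|_{2}}.
\end{equation}
Equality holds whenever $A$ and $B$ are orthogonal projections.
\end{theorem}

\begin{proof}
Assume that $A\neq B$. Neither side of~\eqref{EE} changes when $A$ and $B$ are multiplied by the same positive number, so we may assume that $\|E\|_{2}=\|\widetilde{E}\|_{2}=\delta$. By~\eqref{blocks},
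\begin{equation}\label{three}
\bigg\|\begin{pmatrix}T\\ S_{U}\Sigma\end{pmatrix}\bigg\|_{2}\leq\delta,\qquad\|S_{U}\Sigma^{-1}\|_{2}\leq\delta,\qquad\|\widetilde{\Sigma}^{-1}T\Sigma^{-1}\|_{2}\leq\delta.
\end{equation}

Let $\chi$ be the indicator function of $(0,1)$. For $x,y>0$, define
\begin{displaymath}
w(x)=\frac{x}{1+x^{2}},\quad c(x)=\frac{1-x^{2}}{1+x^{2}},\quad\rho(y,x)=\frac{1+c(y)\big(\chi(x)-\chi(y)\big)}{2x},
\end{displaymath}
and $f(y,x)=w(x)+\rho(y,x)c(x)$. Then $4w^{2}+c^{2}=1$ and
\begin{displaymath}
xf(y,x)=\tfrac{1}{2}+\tfrac{1}{2}c(x)c(y)\big(\chi(x)-\chi(y)\big).
\end{displaymath}
In particular, $xf(y,x)+yf(x,y)=1$. Writing $T=(t_{ij})$, we conclude that
\begin{displaymath}
X_{1}=\big(f(\widetilde{\sigma}_{i},\sigma_{j})t_{ij}\big),\qquad Y_{1}=\big(f(\sigma_{j},\widetilde{\sigma}_{i})t_{ij}\big)
\end{displaymath}
satisfy $T=X_{1}\Sigma+\widetilde{\Sigma}Y_{1}$. We show that the matrices $X$ and $Y$ in~\eqref{XY} have norm at most $\delta$.

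We have $X_{1}=Tw(\Sigma)+Rc(\Sigma)$, where $R=\big(\rho(\widetilde{\sigma}_{i},\sigma_{j})t_{ij}\big)$. From the definition of $\rho$,
\begin{displaymath}
\rho(y,x)=\begin{cases}
\min\big\{\frac{y}{2},\frac{y}{1+y^{2}}\big\}\,(xy)^{-1},&x<1,\\[1mm]
\min\big\{\frac{1}{2},\frac{y^{2}}{1+y^{2}}\big\}\,x^{-1},&x\geq1.
\end{cases}
\end{displaymath}
Both minima depend only on $y$ and lie in $[0,\frac12]$. Hence the columns of $R$ with $\sigma_{j}<1$ arise from the same columns of $\widetilde{\Sigma}^{-1}T\Sigma^{-1}$ by scaling the rows with factors at most $\frac12$. The other columns arise from those of $T$ by such a row scaling and a column scaling with factors $\sigma_{j}^{-1}\leq1$. By~\eqref{three}, each of the two submatrices has norm at most $\delta/2$. Therefore $\|R\|_{2}^{2}\leq\delta^{2}/2$.

Let $\xi\in\mathbb{C}^{r}$ and $\zeta=w(\Sigma)\xi$, so that $\xi=\Sigma\zeta+\Sigma^{-1}\zeta$. Then
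\begin{align*}
\|X_{1}\xi\|_{2}^{2}&\leq2\|T\zeta\|_{2}^{2}+\delta^{2}\|c(\Sigma)\xi\|_{2}^{2},\\
\|S_{U}\xi\|_{2}^{2}&\leq2\|S_{U}\Sigma\zeta\|_{2}^{2}+2\delta^{2}\|\zeta\|_{2}^{2}.
\end{align*}
Adding these and using the first inequality in~\eqref{three}, we obtain
\begin{displaymath}
\|X_{1}\xi\|_{2}^{2}+\|S_{U}\xi\|_{2}^{2}\leq\delta^{2}\big(4\|w(\Sigma)\xi\|_{2}^{2}+\|c(\Sigma)\xi\|_{2}^{2}\big)=\delta^{2}\|\xi\|_{2}^{2}.
\end{displaymath}
Thus $\|X\|_{2}\leq\delta$. By~\eqref{blocks}, the inequalities~\eqref{three} remain true when $(T,S_{U},\Sigma,\widetilde{\Sigma})$ is replaced by $(T^{\ast},S_{V}^{\ast},\widetilde{\Sigma},\Sigma)$. This replacement turns $X_{1}$ into $Y_{1}^{\ast}$, so $\|Y\|_{2}\leq\delta$ as well.

If $A$ and $B$ are orthogonal projections, then $E=\widetilde{E}=P_{B}-P_{A}$, and~\eqref{rel1} gives equality.
\end{proof}

For other unitarily invariant norms we obtain the constant one for the projections. For the factors we obtain the constant $3/2$, which we do not claim to be optimal.

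\begin{theorem}\label{thm:UI}
Let $A$, $B$, $E$, and $\widetilde{E}$ be as in Theorem~{\rm\ref{thm:EE}}. There is one pair $X,Y$ with $(I+X)A=B(I+Y)$ such that, for every unitarily invariant norm,
\begin{equation}\label{UI1}
\max\big\{\|X\|_{\mathscr{U}},\|Y\|_{\mathscr{U}}\big\}\leq\frac{3}{2}\sqrt{\|E\|_{\mathscr{U}}\|\widetilde{E}\|_{\mathscr{U}}}.
\end{equation}
Moreover, $\|\diag(S_{U},S_{V})\|_{\mathscr{U}}^{2}\leq\|E\|_{\mathscr{U}}\|\widetilde{E}\|_{\mathscr{U}}$. In particular,
\begin{equation}\label{UI2}
\|P_{B}-P_{A}\|_{F}^{2}+\|P_{B^{\ast}}-P_{A^{\ast}}\|_{F}^{2}\leq2\|E\|_{F}\|\widetilde{E}\|_{F}.
\end{equation}
\end{theorem}

\begin{proof}
Take $X_{1}=Y_{1}=\big(t_{ij}/(\widetilde{\sigma}_{i}+\sigma_{j})\big)$ in~\eqref{XY}. This choice is invariant under a common positive scaling of $A$ and $B$. Given a norm, we may thus assume that $\|E\|_{\mathscr{U}}=\|\widetilde{E}\|_{\mathscr{U}}=\delta$.

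Put $S=\diag(S_{U},S_{V}^{\ast})$ and $\Lambda=\diag(\Sigma,\widetilde{\Sigma})$. Deleting the diagonal blocks of a $2\times2$ block matrix does not increase its norm, so~\eqref{blockE} and~\eqref{blockEt} give $\|S\Lambda^{\pm1}\|_{\mathscr{U}}\leq\delta$. Since $S=(S\Lambda+S\Lambda^{-1})w(\Lambda)$ and $0<w\leq\frac12$, we get $\|S\|_{\mathscr{U}}\leq\delta$. This is the second assertion. Applying it to $(A,B)$ and to $(B,A)$, and using~\eqref{Pdiff} and its analogue for the row spaces, we obtain~\eqref{UI2}.

To bound $X_{1}$, we use the Fourier transform method for Schur multipliers (see~\cite[Chapter 5]{Bhatia}). For $x,y,u>0$,
\begin{displaymath}
\frac{1}{x+y}=\frac{\sqrt{xy}}{x+y}\cdot\frac{\sqrt{xy}}{1+xy}\cdot\Big(1+\frac{1}{xy}\Big),\qquad\frac{\sqrt{u}}{1+u}=\int_{-\infty}^{\infty}\frac{u^{\mathrm{i}t}\,dt}{2\cosh\pi t}.
\end{displaymath}
The measure in the integral has mass $\frac12$. Take $x=\sigma_{j}$, $y=\widetilde{\sigma}_{i}$, and $u=x/y$ or $u=xy$. Entrywise multiplication by $u^{\mathrm{i}t}$ is then a multiplication by diagonal unitary matrices on both sides. By~\eqref{blockT}, it follows that
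\begin{displaymath}
\|X_{1}\|_{\mathscr{U}}\leq\tfrac{1}{4}\|T+\widetilde{\Sigma}^{-1}T\Sigma^{-1}\|_{\mathscr{U}}\leq\tfrac{1}{2}\delta.
\end{displaymath}
The triangle inequality in~\eqref{XY} now gives~\eqref{UI1}.
\end{proof}

\subsection{Bounds in terms of minors}

Let $C_{k}(A)$ be the $k$th compound matrix, whose entries are the $k\times k$ minors of $A$. Define $\eta(A,B)$ as the least $\eta\geq0$ such that
\begin{displaymath}
\|C_{k}(B)-C_{k}(A)\|_{F}\leq\eta\,\|C_{k}(A)\|_{F}\qquad\forall\,1\leq k\leq\min\{m,n\},
\end{displaymath}
with $\eta(A,B)=\infty$ if there is none. This number is at most the largest relative error in an individual minor.

\begin{theorem}\label{thm:minors}
Let $A\in\mathbb{C}^{m\times n}_{r}$, $B\in\mathbb{C}^{m\times n}$, and $\mu=\mu(A,B)$. Then
\begin{equation}\label{minors1}
\mu\leq\eta(A,B).
\end{equation}
Conversely, if $\mu<1$, then
\begin{equation}\label{minors2}
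\eta(A,B)\leq\Big(\frac{1+\mu}{1-\mu}\Big)^{r}-1.
\end{equation}
Each inequality is attained for every value of $\mu$ in $[0,1)$.
\end{theorem}

\begin{proof}
The entries of $\omega(A_{\lambda})$ are $\lambda^{n}$ and the $k\times k$ minors of $A$ multiplied by $\pm\lambda^{n-k}$. Each minor occurs once, with a sign that does not depend on $A$. Hence
\begin{displaymath}
\|\omega(B_{\lambda})-\omega(A_{\lambda})\|_{2}^{2}=\sum_{k\geq1}\lambda^{2(n-k)}\|C_{k}(B)-C_{k}(A)\|_{F}^{2}\leq\eta(A,B)^{2}\,\|\omega(A_{\lambda})\|_{2}^{2}.
\end{displaymath}
Lemma~\ref{lem:plucker} and~\eqref{main1} give~\eqref{minors1}.

If $\mu<1$, then $B=(I+X)A(I+Z)$ with $\|X\|_{2}\leq\mu$ and $\|Z\|_{2}\leq\mu/(1-\mu)$. The matrix $C_{k}(I+X)$ represents the restriction of $(I+X)^{\otimes k}$ to the antisymmetric tensors. So $\|C_{k}(I+X)-I\|_{2}\leq(1+\|X\|_{2})^{k}-1$, and likewise for $Z$. As $C_{k}$ is multiplicative,
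\begin{displaymath}
\|C_{k}(B)-C_{k}(A)\|_{F}\leq\big((1+\|X\|_{2})^{k}(1+\|Z\|_{2})^{k}-1\big)\|C_{k}(A)\|_{F}.
\end{displaymath}
Both compounds vanish for $k>r$, and~\eqref{minors2} follows.

For $A=(1,0)^{T}$ and $B=\cos\theta\,(\cos\theta,\sin\theta)^{T}$ with $0\leq\theta<\pi/2$, we have $\eta(A,B)=\sin\theta=\|P_{B}-P_{A}\|_{2}$. By~\eqref{rel1}, equality holds in~\eqref{minors1}. For $A\neq0$ and $B=\frac{1+t}{1-t}A$ with $0\leq t<1$, the choice $X=tI$, $Y=-tI$ and~\eqref{rel2} show that $\mu=t$. Equality then holds in~\eqref{minors2}.
\end{proof}

\begin{remark}\rm
Suppose that every minor of $A$ is, up to sign, a polynomial with nonnegative coefficients in $d$ nonnegative parameters, and has degree at most one in each of them. By the Cauchy--Binet formula, this holds for a totally nonnegative matrix given by a bidiagonal factorization, as in~\cite{Koev}. A relative change $\varepsilon<1$ in one parameter changes each minor by a relative amount at most $\varepsilon$. By~\eqref{minors1} and the triangle inequality, such changes in all parameters give $\mu\leq d\varepsilon$. The singular subspaces then satisfy~\eqref{rel3} with $d\varepsilon$ in place of $\mu$.
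\end{remark}

\subsection{A converse to relative perturbation theory}

The singular values of a single pair $A,B$ give no upper bound for $\mu(A,B)$ below one, as $B=-A\neq0$ shows. In applications, however, they are accurately determined for a whole family of perturbations. That information does bound $\mu$.

\begin{theorem}\label{thm:converse}
Let $A(\cdot)$ take values in $\mathbb{C}^{m\times n}$, and let $r=\rank(A(0))\geq1$ and $K\geq1$.

{\rm (i)} Suppose that $A(z)$ is holomorphic for $|z|<1$, and that $\sigma_{i}(A(z))\leq K\sigma_{i}(A(0))$ for all $i$ and all $|z|<1$. Then
\begin{equation}\label{conv1}
\mu\big(A(0),A(z)\big)\leq\min\bigg\{1,\ \sqrt{K^{2r}-1}\,\frac{|z|}{\sqrt{1-|z|^{2}}}\bigg\}\leq K^{r}|z|.
\end{equation}
For each $r$ and $K$, the constant $\sqrt{K^{2r}-1}$ is the best one valid for all $m$ and $n$.

{\rm (ii)} Suppose that $A(t)$ is a polynomial of degree $d$, and that $\sigma_{i}(A(t))\leq K\sigma_{i}(A(0))$ for all $i$ and all real $t\in[-1,1]$. Then, for these $t$,
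\begin{equation}\label{conv2}
\mu\big(A(0),A(t)\big)\leq d\,rK^{r}\arcsin|t|.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda>0$ and put $p(z)=\omega\big(A(z)_{\lambda}\big)$. Wherever the hypothesis holds, $A(z)$ has rank at most $r$, and
\begin{equation}\label{growth}
\|p(z)\|_{2}^{2}=\lambda^{2(n-r)}\prod_{i=1}^{r}\big(\sigma_{i}(A(z))^{2}+\lambda^{2}\big)\leq K^{2r}\|p(0)\|_{2}^{2}.
\end{equation}

In case (i), expand $p(z)=\sum_{j\geq0}p_{j}z^{j}$. Parseval's identity and~\eqref{growth} give $\sum_{j\geq1}\|p_{j}\|_{2}^{2}\leq(K^{2r}-1)\|p_{0}\|_{2}^{2}$. By the Cauchy--Schwarz inequality,
\begin{displaymath}
\frac{\|p(z)-p(0)\|_{2}}{\|p(0)\|_{2}}\leq\sqrt{K^{2r}-1}\,\frac{|z|}{\sqrt{1-|z|^{2}}}.
\end{displaymath}
The right-hand side is independent of $\lambda$, so Lemma~\ref{lem:plucker} and~\eqref{main1} prove the first inequality in~\eqref{conv1}. The second is clear if $|z|\geq K^{-r}$. Otherwise it follows from $K^{2r}-1\leq K^{2r}(1-|z|^{2})$. Example~\ref{Ex2} shows that the constant is best possible.

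In case (ii), all minors of order greater than $r$ vanish identically, so $p$ has degree at most $dr$. Bernstein's inequality states that $|g'(t)|\leq k(1-t^{2})^{-1/2}\max_{[-1,1]}|g|$ on $(-1,1)$ for a real polynomial $g$ of degree at most $k$. Applying it to $\operatorname{Re}(u^{\ast}p(t))$ for all unit vectors $u$, we get
\begin{displaymath}
\|p'(t)\|_{2}\leq\frac{d\,rK^{r}}{\sqrt{1-t^{2}}}\,\|p(0)\|_{2}.
\end{displaymath}
Integration, Lemma~\ref{lem:plucker}, and~\eqref{main1} yield~\eqref{conv2}.
\end{proof}

Relative error bounds are normally proportional to the size of the perturbation. In that form, the loss in passing from singular values to $\mu$ is only linear in the rank.

\begin{corollary}\label{cor:converse}
Let $r=\rank(A(0))\geq1$ and $L>0$. Suppose that, on the disc $|z|<1/(rL)$, the function $A(z)$ is holomorphic and
\begin{displaymath}
\sigma_{i}(A(z))\leq(1+L|z|)\,\sigma_{i}(A(0))\qquad\forall\,i.
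\end{displaymath}
Then $\mu(A(0),A(z))\leq\mathrm{e}\,rL|z|$ on this disc. In particular, the pair $A(0),A(z)$ satisfies~\eqref{rel1}--\eqref{rel3} with $\mathrm{e}\,rL|z|$ in place of $\mu$.
\end{corollary}

\begin{proof}
Apply~\eqref{conv1} in the variable $rLz$ with $K=1+1/r$, and note that $K^{r}\leq\mathrm{e}$.
\end{proof}

\subsection{Diagonally dominant matrices}

For a real square matrix $A=(a_{ij})$, the numbers $v_{i}(A)=a_{ii}-\sum_{j\neq i}|a_{ij}|$ are its diagonally dominant parts. Dailey, Dopico, and Ye~\cite{DDY} proved that, when these are nonnegative, they and the off-diagonal entries determine the singular values to high relative accuracy. Their proof rests on a perturbation theory for a pivoted LDU factorization. Theorem~\ref{thm:minors} gives a direct argument, and it yields the exact order of growth in $n$ of the multiplicative distance.

\begin{theorem}\label{thm:dd}
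Let $A,B\in\mathbb{R}^{n\times n}$ and $0\leq\varepsilon<1$. Suppose that, for all $i$ and all $j\neq i$,
\begin{displaymath}
v_{i}(A)\geq0,\qquad|v_{i}(B)-v_{i}(A)|\leq\varepsilon\,v_{i}(A),\qquad|b_{ij}-a_{ij}|\leq\varepsilon\,|a_{ij}|.
\end{displaymath}
Then
\begin{equation}\label{dd}
\mu(A,B)\leq2n^{3/2}\varepsilon.
\end{equation}
No bound $Cn^{\alpha}\varepsilon$ with constants $C$ and $\alpha<3/2$ holds for all such pairs.
\end{theorem}

\begin{proof}
We change one row at a time. By the triangle inequality for $\mu$ and~\eqref{minors1}, it suffices to prove
\begin{equation}\label{onerow}
\|C_{k}(B)-C_{k}(A)\|_{F}\leq2\sqrt{k}\,\varepsilon\,\|C_{k}(A)\|_{F}
\end{equation}
when $A$ and $B$ differ only in row $i$. Replacing $A,B$ by $A+\tau I,B+\tau I$ and letting $\tau\downarrow0$, we may assume that all $v_{j}(A)$ are positive. Every principal submatrix of $A$ is then nonsingular.

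Denote the rows of $A$ and $B$ by $a_{j}$ and $b_{j}$. The rows of $C_{k}(A)$ are indexed by sets $\mathcal{I}$ of size $k$, and the norm of row $\mathcal{I}$ is the volume spanned by $\{a_{j}\}_{j\in\mathcal{I}}$. This row is unchanged unless $i\in\mathcal{I}$. In that case its change is obtained by substituting $b_{i}-a_{i}$ for $a_{i}$. Fix $\mathcal{I}\ni i$, put $\mathcal{K}=\mathcal{I}\setminus\{i\}$, and define
\begin{displaymath}
\mathcal{H}=\{h\in\mathbb{R}^{n}:a_{j}h=0\ \ \forall\,j\in\mathcal{K}\},\qquad\nu(a)=\max\{|ah|:h\in\mathcal{H},\ \|h\|_{2}=1\}.
\end{displaymath}
Then $\nu(a)$ is the distance from the row vector $a$ to the span of $\{a_{j}\}_{j\in\mathcal{K}}$. Since volume is base times height, \eqref{onerow} will follow from
\begin{equation}\label{height}
\nu(b_{i}-a_{i})\leq2\sqrt{k}\,\varepsilon\,\nu(a_{i}).
\end{equation}

The coordinates of $h\in\mathcal{H}$ outside $\mathcal{K}$ can be prescribed freely, and they determine $h$. Strict diagonal dominance gives the maximum principle $\|h\|_{\infty}=\max_{j\notin\mathcal{K}}|h_{j}|$. Let $g\in\mathcal{H}$ satisfy $g_{i}=1$ and $g_{j}=0$ for $j\notin\mathcal{I}$. Then $\|g\|_{\infty}=1$ and $\|g\|_{2}\leq\sqrt{k}$.

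Let $h\in\mathcal{H}$ be a unit vector, and put $f=h-h_{i}g$. Outside $\mathcal{K}$, the coordinates of $f\pm g\in\mathcal{H}$ have modulus at most one. Hence $|f_{j}|+|g_{j}|\leq1$ for all $j$. With $s_{j}=\sgn a_{ij}=\sgn b_{ij}$ for $j\neq i$, it follows that
\begin{displaymath}
|h_{i}+s_{j}h_{j}|\leq|h_{i}|(1+s_{j}g_{j})+|f_{j}|\leq2(1+s_{j}g_{j}).
\end{displaymath}
For every vector $x$ we have
\begin{displaymath}
a_{i}x=v_{i}(A)x_{i}+\sum_{j\neq i}|a_{ij}|(x_{i}+s_{j}x_{j}),
\end{displaymath}
and similarly for $b_{i}x$. Therefore
\begin{displaymath}
|(b_{i}-a_{i})h|\leq\varepsilon\,v_{i}(A)+2\varepsilon\sum_{j\neq i}|a_{ij}|(1+s_{j}g_{j})\leq2\varepsilon\,a_{i}g\leq2\sqrt{k}\,\varepsilon\,\nu(a_{i}).
\end{displaymath}
This proves~\eqref{height}, and hence~\eqref{dd}. The last assertion follows from Example~\ref{Ex3}.
\end{proof}

\section{Numerical examples}
\label{sec:numer}

All quantities in this section are evaluated in closed form. We first return to the pair from the introduction.

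\begin{example}\label{Ex1}\rm
Let $A$ and $B$ be given by~\eqref{Ex0}, where $t\geq1$ and $0<\varepsilon<1$.
\end{example}

Here
\begin{displaymath}
E=\begin{pmatrix}0&\varepsilon&0\\0&0&0\\0&0&0\\0&0&\varepsilon\end{pmatrix},\qquad
\widetilde{E}=\begin{pmatrix}0&-\varepsilon&0&0\\0&0&0&0\\0&0&-\frac{\varepsilon^{2}}{1+\varepsilon^{2}}&\frac{\varepsilon}{1+\varepsilon^{2}}\end{pmatrix},
\end{displaymath}
and the only nonzero canonical angle between $\mathcal{R}(A)$ and $\mathcal{R}(B)$ is $\arctan\varepsilon$. Table~\ref{tab} lists the resulting bounds. The new ones do not depend on $t$, and~\eqref{EE} exceeds the exact value only by the factor $\sqrt{1+\varepsilon^{2}}$.

\begin{table}[ht]
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
Quantity&Exact value&Estimate&Value of the bound\\
\midrule
$\|P_{B}-P_{A}\|_{2}$&$\varepsilon/\sqrt{1+\varepsilon^{2}}$&\eqref{Sun}&$t\varepsilon$\\
&&\eqref{Chen}&$t\varepsilon$\\
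&&\eqref{rel1} and \eqref{EE}&$\varepsilon$\\
\midrule
$\|P_{B}-P_{A}\|_{F}^{2}$&$2\varepsilon^{2}/(1+\varepsilon^{2})$&\eqref{Xu}&at least $t^{2}\varepsilon^{2}/(1+\varepsilon^{2})$\\
&&\eqref{UI2}&at most $4\varepsilon^{2}$\\
\bottomrule
\end{tabular}
\caption{\small Exact deviations and upper bounds in Example~\ref{Ex1}.}
\label{tab}
\end{table}

The second example shows that the constant in Theorem~\ref{thm:converse}(i) cannot be reduced.

\begin{example}\label{Ex2}\rm
Let $r\geq1$, $K\geq1$, $\gamma=\sqrt{K^{2r}-1}$, and
\begin{displaymath}
A(z)=\diag(K^{r-1},\ldots,K)\oplus\begin{pmatrix}1\\ \gamma z\end{pmatrix}\in\mathbb{C}^{(r+1)\times r},
\end{displaymath}
where the first summand is absent if $r=1$.
\end{example}

For $|z|<1$, the singular values of $A(z)$ are $K^{r-1},\ldots,K$ and $\sqrt{1+\gamma^{2}|z|^{2}}\leq K^{r}$. Hence $\sigma_{i}(A(z))\leq K^{r-i+1}=K\sigma_{i}(A(0))$ for $1\leq i\leq r$. By~\eqref{rel1} and~\eqref{conv1},
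\begin{displaymath}
\frac{\gamma|z|}{\sqrt{1+\gamma^{2}|z|^{2}}}=\|P_{A(z)}-P_{A(0)}\|_{2}\leq\mu\big(A(0),A(z)\big)\leq\frac{\gamma|z|}{\sqrt{1-|z|^{2}}}.
\end{displaymath}
Thus $\mu(A(0),A(z))/|z|\rightarrow\sqrt{K^{2r}-1}$ as $z\rightarrow0$.

The last example attains the order $n^{3/2}$ in Theorem~\ref{thm:dd}.

\begin{example}\label{Ex3}\rm
Let $\ell\geq1$ and $n=2\ell+2$. Write a vector of $\mathbb{R}^{n}$ as $h=(x,c,u_{1},\ldots,u_{\ell},w_{1},\ldots,w_{\ell})^{T}$, and set $u_{0}=x$ and $w_{0}=-x$. For $0\leq\varepsilon<1$, let $A(\varepsilon)$ be the matrix for which the components of $A(\varepsilon)h$ are, in this order,
\begin{align*}
&0,\qquad2c-u_{\ell}-w_{\ell},\\
&2u_{j}-(1+\varepsilon)u_{j-1}-(1-\varepsilon)c\qquad(1\leq j\leq\ell),\\
&2w_{j}-(1-\varepsilon)w_{j-1}-(1+\varepsilon)c\qquad(1\leq j\leq\ell).
\end{align*}
\end{example}

All diagonally dominant parts vanish, and the pair $A(0),A(\varepsilon)$ satisfies the hypotheses of Theorem~\ref{thm:dd}. Solving the two recurrences shows that the null space of $A(\varepsilon)$ is spanned by the vector $h(\varepsilon)$ with $x=1$ and
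\begin{displaymath}
c=\frac{(1+\varepsilon)^{\ell}-(1-\varepsilon)^{\ell}}{(1+\varepsilon)^{\ell}+(1-\varepsilon)^{\ell}},\quad
u_{j}=c+\Big(\frac{1+\varepsilon}{2}\Big)^{j}(1-c),\quad
w_{j}=c-\Big(\frac{1-\varepsilon}{2}\Big)^{j}(1+c).
\end{displaymath}
At $\varepsilon=0$ we have $c=0$ and $u_{j}=-w_{j}=2^{-j}$, so $\|h(0)\|_{2}^{2}<\frac53$. The derivatives at $\varepsilon=0$ are
\begin{displaymath}
x'=0,\qquad c'=\ell,\qquad u_{j}'=w_{j}'=\ell-2^{-j}(\ell-j)\geq\ell/2.
\end{displaymath}
Hence $h'(0)$ is orthogonal to $h(0)$, and $\|h'(0)\|_{2}^{2}\geq\ell^{3}/2$. The sine of the angle between $h(0)$ and $h(\varepsilon)$ equals $\|P_{A(\varepsilon)^{\ast}}-P_{A(0)^{\ast}}\|_{2}$. By~\eqref{rel1},
\begin{displaymath}
\liminf_{\varepsilon\downarrow0}\frac{\mu\big(A(0),A(\varepsilon)\big)}{\varepsilon}\geq\frac{\|h'(0)\|_{2}}{\|h(0)\|_{2}}>\frac{1}{2}\Big(\frac{n-2}{2}\Big)^{3/2}.
\end{displaymath}
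The exponent in~\eqref{dd} is therefore optimal, even as a bound for the projection onto the row space alone.

\end{document}
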